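# A Third-Order Converse for Conditional Rate-Distortion of Positive Markov Sources, with Two Matching Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length lossy coding with side information at both terminals, when source and side information jointly form a stationary finite Markov chain with positive transition probabilities. Let $\Delta_n$ be the difference between the optimal log code size and its normal approximation $nR+\sqrt{nV}Q^{-1}(\epsilon)$. We prove $\Delta_n\ge(\frac12-o(1))\log n$ at every interior distortion level satisfying two conditions: the tilted information has positive variance rate given the side information, and the rate-distortion function is not affine from that level down to rate zero. Under these conditions the coefficient $\frac12$ is exact when some side-information letter regenerates the chain, which includes memoryless sources. It is also exact for fully supported chains at small Hamming distortion. Without these conditions, $\Delta_n=O(\log^9n)$ at almost every interior distortion level.

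## I. Introduction

When encoder and decoder share side information, the best compression rate is the conditional rate-distortion function [2]. Le, Tan and Motani [1, Theorem 1] refined this limit for memoryless sources on finite alphabets. They showed that the smallest code with excess-distortion probability $\epsilon$ satisfies
$$\log M^*(n,D,\epsilon)=nR+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n).$$

This paper concerns the next term, and allows memory. For a Markov source the optimal test channel is generally unknown, and the tilted information of a block is not a sum of single-letter terms. The usual limit theorems for sums therefore do not apply.

### A. Related Works

Without side information, the memoryless second-order term is due to Ingber and Kochman [3] and Kostina and Verdú [4]. The closest work to ours is that of Tan [5], who proved that the next term is $\frac12\log n+O(1)$ for discrete memoryless sources without side information. From [5] we take the idea that a converse must control tilted information and distortion jointly. The proof there uses independence of the letters.

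For Gaussian sources with memory, the dispersion is found in [6], [7]. Block tilted information of binary Markov sources is studied in [8], and lossless coding of Markov sources with side information in [9], [10]. Gray [11] computed the rate-distortion function of Markov sources at small distortion. Theorem 3 of [1] states a single-letter Markov formula, which does not hold in general; see Section V-A.

Our additivity lemma combines the competitive optimality argument of Kontoyiannis [13] with a comparison to independent blocks, as in Wyner and Ziv [12]. Accumulating entropy across scales is in the spirit of Hochman [15].

### B. Main Contributions

All results concern stationary finite Markov chains with positive transitions.

- We prove a converse with third-order term $\frac12\log n$ under the two nondegeneracy conditions above. It needs no knowledge of the optimal test channel.
- We match it for regenerating side information, and for fully supported chains at small Hamming distortion. Under the same two conditions, this replaces the $o(\sqrt n)$ in [1, Theorem 1] by $(\frac12+o(1))\log n$.
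- We show that the error of the normal approximation is polylogarithmic at almost every interior distortion level.

We do not prove a matching upper bound outside the two cases named.

### C. Paper Outline

Section II gives the model, and Section III the bounds we need. Section IV states the general results and Section V the matching cases. Proofs are in Section VII.

## II. Problem Formulation and Definitions

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite and $d:\mathcal X\times\mathcal Y\to[0,\infty)$. The pairs $Z_i=(X_i,S_i)$, $i\in\mathbb Z$, form a stationary Markov chain with law $P$ on a set $\mathcal Z\subseteq\mathcal X\times\mathcal S$. **All transitions within $\mathcal Z$ have positive probability.** Every memoryless source is of this form. A string $x$ is *admissible* for $s$ if each $(x_i,s_i)$ lies in $\mathcal Z$.

For an integer interval $I$, put $d_I(x,y)=\sum_{i\in I}d(x_i,y_i)$. On block quantities, a subscript $m$ means the interval $(0,m]$. Logarithms are natural, $\bar U=U-\mathbb EU$, and $Q$ is the Gaussian tail function. The constants $c,C>0$ may change from line to line.

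**Definition 1.** $M^*(n,D,\epsilon)$ is the least $M$ for which there are maps $\phi:\mathcal X^n\times\mathcal S^n\to\{1,\dots,M\}$ and $\psi:\{1,\dots,M\}\times\mathcal S^n\to\mathcal Y^n$ with
$$P[d_n(X^n,\psi(\phi(X^n,S^n),S^n))>nD]\le\epsilon .$$

**Definition 2.** Put
$$R(D)=\lim_m\tfrac1m\min\{I(X^m;Y^m|S^m):\mathbb Ed_m\le mD\},$$
$$D_{\min}=\mathbb E\min_yd(X_0,y),\qquad D_{\max}=\mathbb E\min_y\mathbb E[d(X_0,y)|S_{\mathbb Z}].$$
Then $R(D_{\max})=0$. We call $D$ *interior* if $D>D_{\min}$ and $R(D)>0$.

Throughout, $D$ is interior, $\epsilon\in(0,1)$, $R=R(D)$, and $-\lambda<0$ is the slope of a supporting line of $R(\cdot)$ at $D$.

**Definition 3.** For $\theta>0$, let $q_I^\theta(y|s)$ minimize the expectation of
$$j^\theta_I(x,s)=-\log\sum_yq_I^\theta(y|s)e^{-\theta d_I(x,y)},$$
and put $\iota^\theta_I=j^\theta_I-\theta d_I$. We omit $\theta$ when it equals $\lambda$.

Thus $j_I-\lambda|I|D$ is the conditional tilted information of the block. We have $0\le j^\theta_I\le C\theta|I|$, and changing one letter of $x$ changes $j_I^\theta$ by at most $C\theta$.

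**Lemma 1** (Csiszár [14], applied for each $s$). A distribution $q^\theta_I$ is optimal if and only if
$$\sum_xP(x|s)e^{\iota^\theta_I(x,s,y)}\le1\quad\text{for all }s,y.\tag{1}$$
The function $j_I^\theta$ does not depend on the optimizer chosen. The channels $q^\theta_Ie^{\iota^\theta_I}$ are the minimizers of $I(X_I;Y_I|S_I)+\theta\mathbb Ed_I$, and the minimum is $\mathbb Ej_I^\theta$.

Positivity of the transitions has two standard consequences.

**(F1)** Conditioning on coordinates outside $I$ changes $P(z_I)$ and $P(x_I|s_I)$ by a bounded factor. An admissible change of one letter changes $\log P(x_I|s_I)$ by at most $C$. Given $S$, the process $X$ is Markov and mixes at a uniform geometric rate.

**(F2)** If $f_1,\dots,f_r$ are functions of $Z$ on disjoint intervals and $p\ge2$, then $\|\sum\bar f_k\|_p\le C\sqrt{pr}\max_k\|f_k\|_p$.

For (F2), expand each $\bar f_k$ in martingale differences over the preceding intervals. Their norms decay geometrically with the lag. At each lag apply the martingale inequality $\|\sum\xi_k\|_p^2\le(p-1)\sum\|\xi_k\|_p^2$ [21].

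## III. Non-Asymptotic Bounds

**Lemma 2.**

1. If $I$ is partitioned into intervals $I_1,\dots,I_r$, then, uniformly in $\theta$,
$$\mathbb E\exp\Big|j^\theta_I-\sum_kj^\theta_{I_k}\Big|\le C^r.\tag{2}$$
2. $|\mathbb Ej^\theta_m-mF(\theta)|\le C$, where $F(\theta)=\inf_{D'}[R(D')+\theta D']$. For bounded $\theta$ and $p\ge2$, $\|\bar j^\theta_m\|_p\le Cp^{3/2}\sqrt m$.
3. Suppose $|f'(u)|\le B(1+|u|/\sqrt{|I|})^4$. Conditioning on letters outside $I$ or at its two ends changes $\mathbb Ef(\bar j_I)$ by at most $CB$.
4. There is $V\ge0$ with $|\sqrt{\operatorname{var}j_m}-\sqrt{mV}|\le C$.

Write $F=F(\lambda)=R+\lambda D$. Our object of study is
$$\Delta_n=\log M^*(n,D,\epsilon)-nR-\sqrt{nV}\,Q^{-1}(\epsilon).$$

Divide $(0,n]$ into $K=2\lceil5\log n/\log\log n\rceil$ blocks $b$ of nearly equal length, and put $J=\sum_bj_b$. Let $H_1$ and $H_2$ be the unions of the first and last $K/2$ blocks.

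**Lemma 3.** If $V>0$, then
$$\sup_u\Big|P[J>u]-Q\Big(\frac{u-nF}{\sqrt{nV}}\Big)\Big|\le\frac{CK}{\sqrt n}.$$
The same holds for the sum over the blocks of $H_i$, with $|H_i|$ in place of $n$.

Let $\mathcal B(x)=\{y:d_n(x,y)\le nD\}$.

**Lemma 4** (Achievability). Let $V>0$. Suppose that for some $q(y|s)$, outside an event of probability $O(n^{-1/2})$,
$$-\log q(\mathcal B(X^n)|S^n)\le j_{H_1}+j_{H_2}-\lambda nD+a_n+U_1+U_2,$$
where $a_n$ is deterministic and $U_i\ge0$ is a function of $Z_{H_i}$ with bounded mean. Then $\Delta_n\le a_n+O(K)$.

For the converse we use other laws $\mu$ for $Z_W$, where $W$ is an interval. Each comes with a word $Y_W$ and a finite $\sigma$-field $\mathcal G$ for which $S_W$ and $Y_W$ are measurable. For an interval $I\subseteq W$, put
$$T_I=(j_I,d_I)\in\mathbb R^2,\qquad\Gamma(I)=\mathbb E_\mu\log\frac{\mu(X_I|\mathcal G)}{P(X_I|S_I)e^{\iota_I}}.$$
By (1), $\Gamma(I)\ge0$.

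**Definition 4.** The law $\mu$ is *$A$-efficient* on $W$ if $\Gamma(W)\le A$ and $D(\mu_{Z_W}\|P_{Z_W})\le A$.

The two nondegeneracy conditions are:

- **(A1)** $\liminf_m\frac1m\mathbb E\operatorname{var}(j_m|S^m)>0$.
- **(A2)** $R(\cdot)$ is not affine on $[D,D_{\max}]$.

Condition (A1) implies $V>0$. By convexity, (A2) implies $F<\lambda D_{\max}$.

**Lemma 5.** Assume (A1) and (A2), and fix $A,\eta>0$. For all large $N$, every $A$-efficient law on an interval of length $N$ has a subinterval $I$ with
$$H(\lfloor T_I\rfloor|\mathcal G)\ge(1-\eta)\log N.$$
The floor is taken in each coordinate.

## IV. Markov Source with Side Information

**Theorem 1.** At every interior $D$ satisfying (A1) and (A2),
$$\log M^*(n,D,\epsilon)\ge nR+\sqrt{nV}\,Q^{-1}(\epsilon)+\big(\tfrac12-o(1)\big)\log n .$$

**Theorem 2.** For Lebesgue-almost every interior $D$ and every $\epsilon\in(0,1)$, we have $\Delta_n=O(\log^9n)$. Conditions (A1) and (A2) are not needed.

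### A. Remarks concerning Theorem 1

1. The coefficient is a difference of two terms. Near the coding threshold, a code confines both tilted information and distortion to short windows. By Lemma 5 this costs $\log n$. The threshold event has probability about $n^{-1/2}$, which returns $\frac12\log n$.
2. Additivity errors of constant size at each of $\log n$ scales could produce a skewness term of order $\log n$. The proof of Lemma 3 shows that these errors are nearly orthogonal, so they do not affect the coefficient.

## V. Regenerating Side Information and Small Distortion

Consider two cases.

- **(R)** For some letter $s^*$ of positive probability, the transition law out of $(x,s^*)\in\mathcal Z$ does not depend on $x$.
- **(H)** $\mathcal Z=\mathcal X\times\mathcal S$, $\mathcal Y=\mathcal X$, $d$ is Hamming distortion, and $0<D<D_0$. Here $D_0>0$ is a constant, depending only on the chain, given by the proof.

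Case (R) allows any distortion measure. It includes memoryless sources, and positive Markov sources observed through an erasure channel with erasure probability in $(0,1)$.

**Theorem 3.** In case (R) or (H), if $V>0$, then $\Delta_n\le\frac12\log n+O(\log n/\log\log n)$. If (A1) and (A2) also hold, then
$$\log M^*(n,D,\epsilon)=nR+\sqrt{nV}\,Q^{-1}(\epsilon)+\big(\tfrac12+o(1)\big)\log n.\tag{3}$$

**Corollary 1.** In the memoryless setting of [1, Theorem 1], (3) holds with $V=\operatorname{var}j_1$ at every interior $D$ satisfying (A2) and $\mathbb E\operatorname{var}(j_1|S_1)>0$. The optimal test channel need not be unique.

**Example 1.** In case (H) the proof gives $j_m=-\log P(X^m|S^m)+m\log(1-D)$. Hence $V$ is the conditional varentropy rate, and
$$R=\lim_m\tfrac1mH(X^m|S^m)-h_2(D)-D\log(|\mathcal X|-1),\tag{4}$$
where $h_2$ is the binary entropy. This is strictly convex, so (A2) holds.

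Let $X$ be a binary symmetric Markov chain with flip probability in $(0,1)\setminus\{\frac12\}$. Let $S$ be its output through a binary symmetric channel with crossover probability in $(0,1)$. Given $S$ and the even-indexed source letters, the odd-indexed letters are independent, and a positive fraction of them are nonuniform. Thus (A1) holds, and so does (3) for small $D$.

### A. Remarks concerning Theorem 3

1. Theorem 3 of [1] uses the single-letter rate of the stationary marginal. For small Hamming distortion, this exceeds (4) whenever the conditional entropy rate is below $H(X_1|S_1)$. The step that fails there is the identification of the block tilted information with a sum of single-letter terms.
2. For memoryless sources without side information, the $O(1)$ remainder of [5] is finer than ours and needs neither (A1) nor (A2).

## VI. Conclusion

Under (A1) and (A2), every positive finite Markov source needs at least $(\frac12-o(1))\log n$ nats beyond the normal approximation. This is exact in cases (R) and (H). For other sources we have only a polylogarithmic upper bound at almost every distortion level, and closing that gap remains open.

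## VII. Appendix

### A. Proof of Lemma 2

*Part 1.* Expand $e^{-\sum j_{I_k}}$ as an average over $\prod q_{I_k}$ and apply (1) on $I$. This gives $\mathbb Ee^{j_I-\sum j_{I_k}}\le1$. Next expand $e^{-j_I}$, use $P(x_I|s_I)\le C^r\prod P(x_{I_k}|s_{I_k})$, and apply (1) on each $I_k$. This gives $\mathbb Ee^{\sum j_{I_k}-j_I}\le C^r$. The argument is the same for every $\theta$.

*Part 2.* By (2) and Fekete's lemma, $\mathbb Ej_m^\theta$ is within $C$ of a linear function of $m$. Its slope is $F(\theta)$, by Lemma 1 and Legendre duality.

Now halve $(0,m]$ repeatedly down to single letters. This writes $j_m$ as the single-letter terms plus at most $2^k$ splitting errors at depth $k$. Each term has $L^p$ norm at most $Cp$. Apply (F2) at each depth and sum.

*Part 3.* The conditional law of $Z_I$ has a bounded density $g$ that depends only on the two end letters. Let $I^k$ be $I$ with $k$ letters removed from each end, and put $j_\emptyset=0$. Then $|\mathbb E[g-1|Z_{I^k}]|\le Ce^{-ck}$.

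Put $f_k=f(j_{I^k}-\mathbb Ej_I)$. The difference $f_k-f_{k+1}$ is a function of $Z_{I^k}$, and Parts 1 and 2 bound its $L^1$ norm by $CB(1+k)^4$. Summing $\mathbb E[(f_k-f_{k+1})(g-1)]$ over $k$ proves the claim.

*Part 4.* Put $\sigma_m^2=\operatorname{var}j_m$. Adjacent intervals are independent given the letter at the cut, so their covariance is $O(1)$ by Part 3. Hence
$$\sigma_{m+m'}=\sqrt{\sigma_m^2+\sigma_{m'}^2}+O(1).$$
It follows that $v_m=\lim_k2^{-k/2}\sigma_{2^km}$ exists, that $|v_m-\sigma_m|\le C$, and that $v_m^2$ is additive in $m$. ∎

### B. Proof of Lemma 3

*Step 1: the third moment.* We show that for $N\ge2$,
$$|\mathbb E\bar j_N^3|\le CN\sqrt{\log N}.\tag{5}$$
Let $\mathcal F_a=\sigma(Z_i:i\le a)$. For $I=(a,b]\subseteq(0,N]$, put
$$M_I=\mathbb E[j_N|\mathcal F_b]-\mathbb E[j_N|\mathcal F_a],\qquad e_I=M_I-\bar j_I.$$
Splitting at $a$ and $b$ and using Lemma 2 gives $\|e_I\|_p\le C_p$. In particular $\mathbb E\bar j_N^3=\mathbb EM_{(0,N]}^3+O(N)$.

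Let $I$ end at $a$ and $I'$ start at $a+1$, both of length at most $m$. Then
$$\mathbb EM_{I\cup I'}^3=\mathbb EM_I^3+\mathbb EM_{I'}^3+3\mathbb EM_IM_{I'}^2.\tag{6}$$
Put $u=\bar j_I$ and $v=\bar j_{I'}$. By Lemma 2, $\mathbb E[v^2|\mathcal F_a]=\mathbb Ev^2+O(\sqrt m)$, and this is a function of $Z_a$. Also $\mathbb EM_I=0$ and $\mathbb E[M_I|Z_a]=O(1)$. Thus $\mathbb EM_Iv^2=O(\sqrt m)$, and expanding the square gives
$$\mathbb EM_IM_{I'}^2=2\mathbb E[uve_{I'}]+O(\sqrt m).$$

We may replace $e_{I'}$ here by $e_{(a,N]}$. Indeed, $M_{(a,N]}-M_{I'}$ is orthogonal to $uv$, and
$$\mathbb E[uv(\bar j_{(a,N]}-v)]=\mathbb E\big[\mathbb E[u|Z_a]\,\mathbb E[v(\bar j_{(a,N]}-v)|Z_a]\big]=O(\sqrt m).$$
The last bound follows by splitting $(a,N]$ at the end of $I'$.

Fix $a$. Let $u_k,v_k$ correspond to $(a-2^k,a]$ and $(a,a+2^k]$, both intersected with $(0,N]$, and put $\zeta_k=2^{-k}u_kv_k$. For $k\le l$, the same splitting shows that $\mathbb E[u_ku_l|Z_a]$ and $\mathbb E[v_kv_l|Z_a]$ are $O(2^k)$. So $|\mathbb E\zeta_k\zeta_l|\le C2^{k-l}$. The Gram matrix of the $\zeta_k$ therefore has bounded norm, and
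$$\sum_k(\mathbb E\zeta_ke_{(a,N]})^2\le C.$$

Apply (6) along a uniformly shifted dyadic grid with $\lceil\log_2N\rceil$ levels. A cut $a$ separates sibling intervals of scale $2^k$ with probability at most $2^{-k}$. Therefore
$$|\mathbb EM_{(0,N]}^3|\le CN+C\sum_a\sum_{k\le\lceil\log_2N\rceil}\big(|\mathbb E\zeta_ke_{(a,N]}|+2^{-k/2}\big).$$
Cauchy–Schwarz gives (5).

*Step 2: one block.* Put $\varphi_m(t)=\mathbb Ee^{it\bar j_m}$, and split $m$ into halves $m_1,m_2$. For $|t|\le c/\sqrt m$ and $0\le k\le4$, Lemma 2 gives
$$|\varphi_m-1|\le\tfrac14,\qquad|\varphi_m^{(k)}|\le Cm^{k/2},\qquad|(\varphi_m-\varphi_{m_1}\varphi_{m_2})^{(k)}|\le Cm^{(k-1)/2}.$$
So $(\log\varphi_m)^{(4)}$ is additive over the halves up to $Cm^{3/2}$. Iterating gives $|(\log\varphi_m)^{(4)}|\le Cm^{3/2}$.

Let $m\le n$ and $|t|\le t_0=(\log n)^{-3/4}$. Taylor's theorem, (5) and Lemma 2 now give, when $mt^2\le c^2$,
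$$\big|\mathbb Ee^{it(j_m-mF)}-e^{-mVt^2/2}\big|\le C|t|+C\sqrt{\log n}\,|t|\min(1,mt^2).\tag{7}$$

For larger $m$, let $\delta$ and $g$ be the larger error and the larger Gaussian term of the two halves. The error for $m$ is at most $\delta(2g+\delta)+C|t|$. After boundedly many doublings we have $g\le\frac18$. Since $t_0\sqrt{\log n}\to0$, the recursion then contracts, so (7) holds for all $m\le n$.

*Step 3: the sum.* Condition on the letters at the block ends. The blocks become independent, and each still satisfies (7), by Lemma 2(3). Take $m=n/K$ and let $\delta(t)$ be the right side of (7). The characteristic function of $J-nF$ differs from the Gaussian one by at most
$$K\delta(t)\big(e^{-cmt^2}+\delta(t)\big)^{K-1}.$$

The last factor is at most $Ce^{-c'nt^2}+n^{-1}$. For $|t|\le\log n/\sqrt m$, this follows from $\delta(t)\le n^{-1/3}$. For larger $|t|\le t_0$, the base is at most $C(\log n)^{-1/4}$, and even its $(K/2-1)$th power is below $n^{-1}$.

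Esseen's smoothing inequality [19, XVI.3] bounds the distance between the distribution functions by
$$C\int_0^{t_0}\big(K+\sqrt{\log n}\,nt^2\big)e^{-c'nt^2}dt+\frac{CK\sqrt{\log n}}n+\frac C{t_0\sqrt n}\le\frac{CK}{\sqrt n}.$$
The same calculation applies to each half. ∎

### C. Proof of Lemma 4

Add $|j_{H_i}-\sum_{b\subset H_i}j_b|$ to $U_i$. The hypothesis then holds with $J$ in place of $j_{H_1}+j_{H_2}$, and $\mathbb EU_i\le CK$ by (2).

For each $s$, draw $M=\lceil e^{\gamma-\lambda nD+a_n}\log n\rceil$ independent words from $q(\cdot|s)$. The mean excess-distortion probability is $\mathbb E(1-q(\mathcal B))^M$, which is at most
$$O(n^{-1/2})+P[J>\gamma]+\sum_{i=1}^2P[\gamma-2U_i<J\le\gamma].$$
In the $i$th term of the sum, condition on $Z_{H_i}$ and apply (F1) and Lemma 3 to the other half. The term is at most $C(K+\mathbb EU_i)/\sqrt n$. By Lemma 3, the choice $\gamma=nF+\sqrt{nV}Q^{-1}(\epsilon)+C'K$ makes the total at most $\epsilon$ for large $C'$. ∎

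### D. Proof of Lemma 5

Probabilities and entropies refer to $\mu$ unless stated otherwise. We use four elementary facts.

- $\mathbb E_\mu U\le D(\mu\|\nu)+\log\mathbb E_\nu e^U$. In particular, bounded divergence transfers vanishing probabilities from $\nu$ to $\mu$.
- $\mathbb E_\mu|\log(\mu/\nu)|\le D(\mu\|\nu)+2$ for a subprobability $\nu$.
- If planar vectors satisfy $\mathbb E|U-U'|\le a$, the conditional entropies of their floors differ by at most $C+2\log(1+a)$.
- The total correlation $\operatorname{TC}(B_1,\dots,B_r)=\sum H(B_k)-H(B_1,\dots,B_r)$ does not increase when the $B_k$ pass through independent channels.

For a partition of $W$ into $r$ intervals, (F1), (2) and the first fact give
$$\sum_k\Gamma(I_k)+\operatorname{TC}(X_{I_1},\dots,X_{I_r}|\mathcal G)\le\Gamma(W)+D(\mu_{Z_W}\|P_{Z_W})+Cr.\tag{8}$$
Hence, with $A'=2A+C$, every subinterval $I$ satisfies
$$\Gamma(I)+I(X_I;X_{W\setminus I}|\mathcal G)\le A'.\tag{9}$$
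So $\mu$ is $A'$-efficient on $I$, even if $\mathcal G$ is enlarged to a field $\mathcal H$ by adding source letters outside $I$. For any such $\mathcal H$,
$$\mathbb E\Big|\log\frac{\mu(X_I|\mathcal H)}{P(X_I|S_I)}-\iota_I\Big|\le A'+2.\tag{10}$$

The first auxiliary lemma says that separated blocks are nearly independent at most scales.

**Lemma 6.** There are $\beta_k\ge0$ with $\sum_{k\le N/2}\beta_k\le2A'$ and the following property. Take $r$ blocks, separated by gaps of length at least $m\ge1$, inside an interval of length $m'\le N/2$. Place the interval uniformly in $W$. Given $\mathcal G$ and the other letters of the interval, the blocks have average total correlation at most $2r\sum_{m<k\le m'}\beta_k$.

*Proof.* View $W$ as a circle, and let $h(k)$ be the average entropy, given $\mathcal G$, of an arc of length $k$. By submodularity $h$ is concave. Put
$$\beta_k=k\big(2h(k)-h(k-1)-h(k+1)\big),\qquad e(k)=h(k)-kh(N)/N\ge0.$$
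The sum $e(k)+e(N-k)$ is the average information between an arc and its complement, so it is at most $A'$ by (9). Summation by parts and concavity give $\sum_{k\le N/2}\beta_k\le2e(\lfloor N/2\rfloor)\le2A'$.

By the chain rule, the total correlation is at most the sum over the gaps of $I(\text{left};\text{right}|\text{gap},\mathcal G)$. Here left and right are the parts of the interval on either side of the gap. If the three lengths are $a,g,b$, the circular average of this term is
$$h(a+g)+h(b+g)-h(g)-h(a+b+g)\le\sum_{m<k\le m'}\beta_k.$$
At least half of the circular placements do not wrap around. ∎

**Lemma 7.** Under (A1), $\sup_uP[|j_\ell-u|\le\ell^{1/3}\,|S^\ell]\to0$ in $P$-probability as $\ell\to\infty$.

*Proof.* Let $j_m,j_m'$ be independent copies given $S^m$. By (A1), the fourth-moment bound and the Paley–Zygmund inequality, $P[|j_m-j'_m|\ge c\sqrt m]\ge c$. Hence a set of words $S^m$ of probability at least $c$ gives this event conditional probability at least $c$.

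Cut $(0,\ell]$ into $r$ nearly equal pieces separated by single letters. Condition on $S^\ell$ and on those letters, which makes the pieces independent. By (F1) the preceding bounds persist, and at least $cr$ pieces carry such a word with probability tending to one as $r\to\infty$.

The Kolmogorov–Rogozin inequality [18] then bounds by $C/\sqrt r$ the probability that the sum over the pieces lies in a given interval of length $c\sqrt{\ell/r}$. For fixed $r$ the splitting error is bounded in probability. Let $\ell\to\infty$ and then $r\to\infty$. ∎

The next lemma shows that $T_W$ cannot concentrate near a line.

**Lemma 8.** Assume (A1) and (A2), and fix $A,w,\eta>0$. If $|W|$ is large, then for every $A$-efficient law and all $\mathcal G$-measurable $g\in\mathbb R$ and unit vectors $\vartheta\in\mathbb R^2$,
$$\mu[|\vartheta\cdot T_W-g|\le w]\le\eta .$$

*Proof.* Suppose not, and condition on the event. This replaces $A$ by at most $(A+\log2)/\eta$, so we may assume that the event is certain.

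We will choose integers $p$, then $\ell_1<\dots<\ell_p=\ell$ with $\ell_{a+1}=\ell_a^{10}$, then a small $t>0$, and then $r\ge1/t$. Apply Lemma 6 at the scales $\ell(4r)^k$. For large $|W|$ it gives an interval containing $r$ separated blocks of length $\ell$ with total correlation at most $1$.

Let $B=(B_1,\dots,B_r)$ be the source strings on these blocks. Let $\mathcal H$ be generated by $\mathcal G$ and all other letters of $W$. Put $\pi_k=\mu_{B_k|\mathcal H}$ and $\pi=\prod\pi_k$. By (9),
$$\operatorname{TC}(B|\mathcal H)\le1+A'.$$
Thus $\mu(B|\mathcal H)\le e^b\pi(B)$ with probability at least $0.9$, where $b=10(A'+3)$.

*Most blocks have full support.* Call $k$ *full* if $\pi_k\ge t$ on every admissible string. Independently with probability $t$, replace each $B_k$ by a uniform admissible string, giving $\tilde B_k$. The new law has $\Gamma(W)\ge0$, and $\log P(x|s)+\iota_W$ is Lipschitz in $x$. Since total correlation does not increase,
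$$\sum_k[H(\tilde B_k|\mathcal H)-H(B_k|\mathcal H)]\le H(\tilde B|\mathcal H)-H(B|\mathcal H)\le A+Crt\ell .$$
Let $\tilde\pi_k$ be the new marginal and $\kappa=|\mathcal X|^\ell$. Concavity gives
$$H(\tilde\pi_k)-H(\pi_k)\ge\sum(\pi_k-\tilde\pi_k)\log\tilde\pi_k\ge t\Big(\frac{1\{k\text{ not full}\}}\kappa\log\frac1{2t}-\log2\kappa\Big).$$
So for small $t$, a uniformly chosen $k$ is full with probability at least $0.9$.

*Resampling leaves the strip.* Define *move $a$* as follows. Choose $k$ uniformly, and let $I$ be the first $\ell_a$ positions of block $k$. Redraw $X_I$ from $P(\cdot|X_{W\setminus I},S_W)$. We claim that, with probability tending to one uniformly as $\ell_a\to\infty$, the resulting change $(\delta j,\delta d)$ in $T_W$ satisfies
$$\ell_a^{1/4}\le|\delta j|\le\ell_a^{3/4},\qquad c\ell_a\le\delta d\le C\ell_a.\tag{11}$$

The move preserves $P$. Under $P$, the bounds on $\delta j$ follow from Lemmas 2 and 7 and (F1), and they transfer to $\mu$.

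By (F1), Chebyshev's inequality and the ergodic theorem, the redrawn string has distortion at least $\ell_aD_{\max}-o(\ell_a)$ with high probability. This is uniform in the reproduction word, for side information in a set of $P$-probability tending to one, so it also transfers to $\mu$.

Finally, (10) shows that $\iota_I$ is bounded below in probability. The original distortion $(j_I-\iota_I)/\lambda$ is therefore at most $\ell_aF/\lambda+o(\ell_a)$. Since $F<\lambda D_{\max}$, (11) follows.

Let $E_a=\{\ell_a^{1/5}\le|\vartheta\cdot T_W-g|<\ell_a^2\}$. These sets are disjoint. For large $\ell_1$, (11) puts the new string in $E_a$ unless $\ell_a^{-4/5}<|\vartheta_2|<\ell_a^{-1/5}$. This exception occurs for at most one $a$.

Let $p_a$ be the probability that $\mu(B|\mathcal H)\le e^b\pi(B)$, the chosen block is full, and move $a$ lands in $E_a$. For large $\ell_1$ we have shown that $\sum_ap_a\ge0.7p-1$.

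*Resampling is hard to detect.* Start instead from $\pi$, and apply move $a$ restricted to full blocks. The resulting measure has $\pi$-density $r^{-1}\sum_{k\text{ full}}\rho_k(B_k)$, where $0\le\rho_k\le1/t$ and $\mathbb E_\pi\rho_k=1$. Its second moment is at most $1+1/(rt)\le2$. Hence
$$\sum_ap_a\le e^b\,\mathbb E\sum_a\sqrt{2\pi(E_a)}\le e^b\sqrt{2p}.$$
For large $p$ the two bounds contradict each other. ∎

We also need an entropy inequality. For planar random vectors $U_1,\dots,U_r$ with finite joint and marginal differential entropies,
$$h\Big(\sum U_k\Big)\ge\frac1r\sum h(U_k)+\log\frac re-\operatorname{TC}(U_1,\dots,U_r).\tag{12}$$
This is an entropic form of Young's inequality (compare [17]). To prove it, let $g_k$ be the density of $U_k$ raised to the power $1-1/r$. The sharp Young inequality in $\mathbb R^2$ [16] gives
$$\|g_1*\dots*g_r\|_\infty\le\tfrac1r\big(\tfrac r{r-1}\big)^{r-1}\prod\|g_k\|_{r/(r-1)}\le e/r.$$
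Now apply data processing, under the sum map, to the divergence of the joint density from $\prod g_k$.

*Proof of Lemma 5.* Let $\mathsf H_m$ be the average of $H(\lfloor T_I\rfloor|\mathcal G)$ over subintervals of length $m$. We will fix $L$ and then $r$. Constants may depend on $A$ and $L$, but not on $r,m,N$.

Take $m\ge L$ and an interval $I$ of length $4rm\le N/\log N$. Place in it $r$ *long* blocks of length $m$ and $r$ *short* blocks of length $L$, with gaps of length at least $m$. Let $B_k$ be their contents, and let $\mathcal H$ be generated by $\mathcal G$ and the other letters of $I$. Put $\pi_k=\mu_{B_k|\mathcal H}$, $\pi=\prod\pi_k$ and $\tau=\operatorname{TC}(B|\mathcal H)$.

Under $P$, given $S_I$ and those other letters, the blocks are independent with laws $P_k$. Let $T_k=(j_k,d_k)$ refer to block $k$, and define
$$T'_k=\Big(\log\frac{\pi_k(B_k)}{P_k(B_k)}+\lambda d_k,\ d_k\Big).$$
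By (10), $\mathbb E|T_k'-T_k|$ is bounded by a constant independent of $L$.

Let $\Sigma_1$ and $\Sigma_0$ be the sums of $T_k'$ over the long and short blocks, and put $\Sigma=\Sigma_1+\Sigma_0$. Apply (10) to $I$ and factor the likelihood ratio. This shows that $T_I-\Sigma$ is within $C+\tau$, in $L^1$, of an $\mathcal H$-measurable vector. Hence
$$H(\lfloor T_I\rfloor|\mathcal G)\ge H(\lfloor\Sigma_0\rfloor|\mathcal H,\text{long})+I(\lfloor\Sigma\rfloor;\text{long}|\mathcal H)-C(1+\tau).\tag{13}$$

*Short blocks.* Call a short block *good* if the $\pi_k$-covariance matrix of $T_k'$ has both eigenvalues at least $1$. Otherwise $T'_k$ lies in an $\mathcal H$-measurable strip of width $4$ with conditional probability at least $\frac34$. Apply Lemma 8 to the block, with the field $\mathcal H$, and use the bound on $\mathbb E|T_k'-T_k|$. We can thus fix $L$ so that each short block is good with probability at least $1-\eta$. With probability at least $1-2\eta$, at least half are good.

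Under $\pi$, the short-block vectors have uniformly exponential tails. A good block therefore has characteristic function of modulus at most $e^{-|\xi|^2/4}$ for $|\xi|\le c$. Esseen's concentration inequality [18] bounds the probability of a unit square by $C$ times the integral of this modulus over $|\xi|\le c$. For $\Sigma_0$ this gives $C/r$ when half the blocks are good. Passing from $\pi$ to $\mu$ costs at most $\tau$, so
$$H(\lfloor\Sigma_0\rfloor|\mathcal H,\text{long})\ge(1-2\eta)\log r-C-\tau.$$

*Long blocks.* The same tails give $\mathbb E|\Sigma_0-\mathbb E_\pi\Sigma_0|\le C\sqrt r(1+\tau)$. So $\lfloor\Sigma\rfloor$ determines $\Sigma_1/\sqrt r$ to within mean error $C(1+\tau)$, and
$$I(\lfloor\Sigma\rfloor;\text{long}|\mathcal H)\ge H(\lfloor\Sigma_1/\sqrt r\rfloor|\mathcal H)-C(1+\tau).$$
Add to each long $T_k'$ an independent vector, uniform on the centered unit square, and call the result $U_k$. Then
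$$h\Big(\sum U_k\Big|\mathcal H\Big)\le H(\lfloor\Sigma_1/\sqrt r\rfloor|\mathcal H)+\log r+C.$$
Using (9) in the second step, we also have
$$h(U_k|\mathcal H)\ge H(\lfloor T_k'\rfloor|\mathcal H)-C\ge H(\lfloor T_k\rfloor|\mathcal G)-C.$$
By (12), the information term in (13) is at least $\frac1r\sum_{\text{long}}H(\lfloor T_k\rfloor|\mathcal G)-C(1+\tau)$.

*Iteration.* Average over the position of $I$. The position of each long block is within $C/\log N$ of uniform in total variation, and the entropies are at most $C\log N$. Lemma 6 therefore gives
$$\mathsf H_{4rm}\ge\mathsf H_m+(1-2\eta)\log r-C-Cr\sum_{m<k\le4rm}\beta_k.$$
Iterate from $m=L$ through $(1-o(1))\log N/\log(4r)$ scales. The last terms sum to at most $Cr$. Choosing $r$ large gives $\mathsf H_m\ge(1-3\eta)\log N$ at the final scale, for all large $N$. Since $\eta$ is arbitrary, the lemma follows. ∎

### E. Proof of Theorem 1

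Take an optimal code, of size $M$, with output $Y^n$. We may assume $\Delta_n\le\log n$. Put $\gamma=nF+\sqrt{nV}Q^{-1}(\epsilon)-C_0K$. For large $C_0$, Lemma 3 gives
$$P[d_n\le nD,\ J\ge\gamma]\ge2/\sqrt n.\tag{14}$$
Summing (1) over the codewords and using (F1), we get
$$\mathbb Ee^{J-\lambda d_n(X^n,Y^n)}\le C^KM.\tag{15}$$
Since $C^K=n^{o(1)}$, the event
$$E=\{d_n\le nD,\ J\ge\gamma,\ J-\lambda d_n\le\log M+2\log n\}$$
has probability at least $n^{-1/2}$. On $E$, the vector $(J,d_n)$ lies in a fixed square of side $C\log n$.

Let $\mu=P(\cdot|E)$ and $\mathcal G=\sigma(S^n,Y^n)$. Then $D(\mu_{Z^n}\|P_{Z^n})\le\frac12\log n$ and $I_\mu(X^n;Y^n|S^n)\le\log M$. Expanding over the $K$ blocks gives
$$\begin{aligned}\sum_b\Gamma(b)+\operatorname{TC}((X_b)_b|\mathcal G)&\le\mathbb E_\mu\Big[\log\frac{\mu(X^n|\mathcal G)}{P(X^n|S^n)}-J+\lambda d_n\Big]+CK\\&\le\log M+\tfrac12\log n-\gamma+\lambda nD+CK\\&=\Delta_n+\tfrac12\log n+O(K).\end{aligned}\tag{16}$$
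It remains to show that the total correlation is at least $(1-o(1))\log n$.

By (F1), the divergences from $P$ on $r$ disjoint intervals sum to at most the joint divergence plus $Cr$. With (16), this shows that some block $b$ is $A_n$-efficient, where $A_n=C\log n/K=O(\log\log n)$.

Divide $b$ into $\lceil\log n\rceil$ nearly equal windows. By the same observation and (8), one window is $C$-efficient. Its length is $n^{1-o(1)}$, so Lemma 5 gives $I\subset b$ with $H(\lfloor T_I\rfloor|\mathcal G)\ge(1-o(1))\log n$.

Given $\mathcal G$ and $X_{b\setminus I}$, the vector $T_b$ is a translate of $T_I$, up to an error of mean size $O(A_n)$. By (9) applied on $b$, this further conditioning costs $O(A_n)$ in entropy. Thus
$$H(\lfloor T_b\rfloor|\mathcal G)\ge(1-o(1))\log n.$$
Given the other blocks, however, $\lfloor T_b\rfloor$ takes only $O(\log^2n)$ values. Hence
$$\operatorname{TC}((X_b)_b|\mathcal G)\ge I(X_b;X_{(0,n]\setminus b}|\mathcal G)\ge(1-o(1))\log n.$$
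Since $K=o(\log n)$, (16) proves the theorem. ∎

### F. Proof of Theorem 2

If $V>0$, then (14) and (15) give $\Delta_n\ge-C\log n$; neither uses (A1) or (A2). If $V=0$, then $\|j_n-nF\|_2\le C$. The same argument, with $j_n$ and Chebyshev's inequality, gives $\Delta_n\ge-C$.

For the upper bound fix rationals $0<\theta_0<\theta_1$. It suffices to treat those $D$ all of whose multipliers $\lambda$ lie in $(\theta_0,\theta_1)$. Let $2^{k-1}<n\le2^k$, and divide $[\theta_0,\theta_1]$ into $2^k$ equal parts. Every bound below holds outside an event of probability $O(1/n)$, after a union bound over polynomially many choices.

*Step 1: meeting the distortion constraint.* For each grid point $\theta$, draw $Y^\theta$ from the channel $q_n^\theta e^{\iota_n^\theta}$, and put $d_I^\theta=d_I(X,Y^\theta)$. By (1) and Markov's inequality, for all grid points $\theta,\theta'$,
$$j_n^{\theta'}-j_n^\theta\le(\theta'-\theta)d_n^\theta+C\log n.\tag{17}$$
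Since $j_n^\theta=nF(\theta)+o(n)$ and $F'(\theta_0+)>D>F'(\theta_1-)$, we get $d_n^{\theta_0}>nD\ge d_n^{\theta_1}$. The argument for (17) also gives $|j_I^\theta-j_I^{\theta'}|\le C\log n$ whenever $|\theta-\theta'|\le C/n$.

We claim that for every prefix or suffix $I$,
$$q_n^\theta\{y:d_I(X,y)=d_I^\theta\,|S^n\}\ge n^{-C}e^{-j_I^\theta+\theta d_I^\theta}.\tag{18}$$
By (2) we may assume $\iota_n^\theta\le\iota_I^\theta+\iota_{I^c}^\theta+C'\log n$, where $I^c=(0,n]\setminus I$. Fix a value of $d_I^\theta$. Whether (18) fails at that value depends only on $X_I$ and $S^n$. Integrating out $X_{I^c}$ with (1) and (F1) shows that the value occurs and fails with probability $O(n^{C'-C})$. There are polynomially many values, so (18) holds for large $C$.

Choose adjacent grid points with $d_n^\theta>nD\ge d_n^{\theta'}$. Some prefix of $Y^{\theta'}$, followed by the remaining suffix of $Y^\theta$, has distortion in $[nD-C,nD]$.

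Let $q$ be the uniform mixture, over adjacent grid points and cut positions, of the product of the corresponding prefix and suffix marginals. By (18) and (2),
$$-\log q(\mathcal B(X^n)|S^n)\le\max_\theta[j_n^\theta-\theta nD]+C\log n.\tag{19}$$

*Step 2: dependence on the slope.* For a dyadic interval $\omega=[a,b]$ whose midpoint is on the grid, put
$$\Xi_I=j_I^{(a+b)/2}-\tfrac12(j_I^a+j_I^b),\qquad g_\omega=F(\tfrac{a+b}2)-\tfrac12(F(a)+F(b))\ge0.$$
By (1) and Cauchy–Schwarz, $\mathbb Ee^{-\Xi_I}\le1$. Also $\mathbb E\Xi_m=mg_\omega+O(1)$. Thus $\mathbb E|\Xi_m|\le C$ for $m\le u=\min(n,\lceil1/g_\omega\rceil)$.

Put $w=C\log n$. Except with probability $n^{-9}$, all $\Xi_I$ are at least $-w$, and all two-part splitting errors are at most $w$ in size. Let $m\le u$ and $v\ge0$, and stop at the first prefix on which $\Xi>v$.

If $\Xi_m>v+4w$, then we stop, and the remaining suffix has $\Xi>w$. By (F1), the latter has conditional probability at most $\frac12$. Conversely, stopping implies $\Xi_m>v-2w$. Therefore
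$$P[\Xi_m>v+4w]\le\tfrac12P[\Xi_m>v-2w]+2n^{-9}.$$
It follows that $|\Xi_m|\le C\log^2n$ except with probability $Cn^{-9}$.

Halve $(0,n]$ down to lengths at most $u$. Truncate the resulting terms at $C\log^2n$, which changes their total mean by $o(1)$. Applying (F2) at each depth, with $p$ of order $\log n$, gives
$$|\bar\Xi_n|\le L(1+\sqrt{ng_\omega}),\qquad L=Ck^{5/2}.$$

On the grid, $\bar j_n^\theta$ is an affine function of $\theta$ plus a sum of tent functions, one of height $\bar\Xi_n$ on each $\omega$. Split each height into parts bounded by $L$ and by $L\sqrt{ng_\omega}$. The first parts contribute at most $Lk$ at any point. The rest, with the affine function, has derivative bounded by $L\sqrt n\,w_k(\theta)$, where
$$w_k(\theta)=C+2\sum_{\omega\ni\theta}\frac{\sqrt{g_\omega}}{|\omega|}.$$
Since $F$ is concave and Lipschitz, $\sum g_\omega/|\omega|\le C$ at each level. Hence $\int w_k^2\le Ck^2$.

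*Step 3: averaging over $D$.* We have $F'\ge D$ to the left of $\lambda$ and $F'\le D$ to its right. So the maximum in (19) is at most $j_n-\lambda nD+CLk+\Psi_k(D)$, where
$$\Psi_k(D)=\int_{\theta_0}^{\theta_1}\big(L2^{k/2}w_k(\theta)-2^{k-1}|F'(\theta)-D|\big)^+d\theta .$$
Integrating over $D$ gives $\int\Psi_k\le2L^2\int w_k^2\le Ck^7$. Thus $\sum_kk^{-9}\Psi_k(D)<\infty$ for almost every $D$. For such $D$,
$$-\log q(\mathcal B(X^n)|S^n)\le j_n-\lambda nD+O(\log^9n).$$
If $V>0$, apply (2) and Lemma 4. If $V=0$, use random coding and $\|j_n-nF\|_2\le C$. ∎

### G. Proof of Theorem 3

We first find, for each length $m$, an optimal channel at slope $\lambda$ and an auxiliary variable $\Theta$ with two properties.

1. $\mathbb E(d_m-mD)^2\le Cm$.
2. Outside a set of $Z^m$ of probability $O(1/m)$, and given $(Z^m,\Theta)$, the distortion is a constant plus at most $m$ independent, uniformly bounded terms of total variance at least $cm$.

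*Case (R).* Cut after every occurrence of $s^*$. Apart from the two end segments, the segments are i.i.d., and their lengths have geometric tails. The law $P(x|s)$ factors over segments. By Lemma 1, a product of optimal segment channels is optimal.

The function $F(\theta)$ is the mean optimal value for a segment divided by the mean segment length. Each one-sided derivative of a segment's optimal value is the distortion of an optimal channel. Since $F'(\lambda+)\le D\le F'(\lambda-)$, we can mix these channels so that the mean distortion per letter is $D$. Wald's identities give Property 1.

For some side-information word $\sigma$, the distortion of the segment has positive variance given the source string. Otherwise $\iota$ would vanish almost surely on every segment, giving $R=0$. Except with probability $O(1/m)$, this word occurs with such a source string in at least $cm$ segments. Let $\Theta$ be the reproduction outside the segments carrying $\sigma$. This gives Property 2.

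*Case (H).* We follow Gray's deconvolution argument [11]. Let $N_\delta$ be the symmetric channel on $\mathcal X$ with error probability $\delta$, so that $N_\delta^{-1}=\mathrm{Id}+O(\delta)$.

Applying $N_\delta^{-1}$ to every source coordinate of $P(x,s)$ gives a product of transition blocks and diagonal matrices. Each diagonal matrix is within $O(\delta)$ of a projection onto one coordinate. Let $p_0$ be the least transition probability. For small $\delta$, a diagonal matrix followed by a transition block preserves the cone of positive row vectors whose entries have ratios at most $2/p_0$. The initial vector lies in this cone. Hence there is $D_0>0$ for which the deconvolution at $\delta=D_0$ is a probability distribution, for all $m$ and $s$.

Given $S^m$, draw $\Theta$ from this distribution. For $D<D_0$ write $N_{D_0}=N_D\circ N_{\delta'}$ with $\delta'>0$. Obtain $Y$ from $\Theta$ through $N_{\delta'}$, and $X$ from $Y$ through $N_D$. With $e^\lambda=(|\mathcal X|-1)(1-D)/D$, we get
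$$j_m=-\log P(X^m|S^m)+m\log(1-D),$$
and (1) holds with equality. The distortion is binomial with mean $mD$, which gives Property 1. Given $(Z^m,\Theta)$, the letters of $Y$ are independent and their probabilities are bounded below, which gives Property 2.

*The ball probability.* We use a standard local bound (compare [20]). Suppose a constant plus at most $n$ independent bounded terms has variance at least $cn$ and mean $nD+t\sqrt n$, with $|t|\le n^{1/3}$. For a large constant $b$, it lies in $[nD-b,nD]$ with probability at least
$$n^{-1/2}e^{-C(1+t^2)}.$$
To see this, tilt exponentially so that the mean is $nD-b/2$. The tilt is $O((1+|t|)/\sqrt n)$, so the variance remains of order $n$. The Berry–Esseen theorem gives the window tilted probability at least $n^{-1/2}$. Undoing the tilt costs at most the stated exponential factor.

Use the channels above independently on $H_1$ and $H_2$, and let $q$ be the product of their output laws. Put
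$$U_i=n^{-1}\mathbb E[(d_{H_i}-|H_i|D)^2|Z_{H_i}].$$
These have bounded means, and both are at most $\sqrt n$ except with probability $O(n^{-1/2})$.

Given $Z^n$, Markov's inequality shows that with probability at least $\frac14$ the two auxiliary variables produce $t^2\le4(U_1+U_2)$. The test channel therefore gives the window $[nD-b,nD]$ probability at least $n^{-1/2}e^{-C(1+U_1+U_2)}$. Changing measure back to $q$,
$$-\log q(\mathcal B(X^n)|S^n)\le j_{H_1}+j_{H_2}-\lambda nD+\tfrac12\log n+C(1+U_1+U_2).$$
Lemma 4 gives the upper bound, and Theorem 1 then gives (3). Corollary 1 follows because $j_m$ is a sum of single-letter terms for a memoryless source. ∎
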